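# Deciding Negative Loops in Finite Ground Programs without Giving Up Tabling

Claude

*Autonomous unpublished manuscript*

## Abstract

SLTNF-resolution cuts loops, treats a positive loop as failed and a negative loop as undefined, and reuses results through tables. We ask whether negative loops have to be left undefined. We work with finite ground programs and with *loop rules*, which fail positive loops and give each negative loop a truth value depending only on its sequence of signs. A rule is *safe* if reusing tabled values never changes an answer.

For loops cut at the first repeated atom, we characterize the safe rules and prove that one of them is more informative than all the others. It decides a loop with an even number of negations in favor of the side with fewer positive steps. The resulting *race semantics* selects a partial stable model that extends the well-founded model, sometimes strictly. It does not depend on where loops are cut, and it can be computed in time $O(n\cdot size(P))$ for a program $P$ with $n$ atoms.

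We also characterize the rules that are safe for the later cuts made by SLTNF-resolution. This larger class has no most informative member, and it contains a rule whose evaluation is PSPACE-complete.

## 1 Introduction

A top-down evaluator has two ways to avoid expanding a subgoal again. *Loop cutting* stops at a subgoal that repeats an ancestor and assumes a value for it. *Tabling* stops at a subgoal that has already been solved and looks its value up. An assumed value depends on the path by which the subgoal was reached, whereas a tabled value is used on every path. The two mechanisms can therefore be combined only if the assumed values are chosen with care.

The standard choice comes from Global SLS-resolution [13]: recursion without negation fails, and recursion through negation is undefined. This leads to the well-founded semantics [17]. Shen, You and Yuan [15] built the same choice into SLTNF-resolution, which detects the two kinds of loops with two different ancestor relations. A positive loop is detected inside one tree. A negative loop is detected between the roots of trees, and is always replaced by the undefined marker $u^*$.

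Several methods do give truth values to loops with an even number of negations. Tie-breaking [11] makes arbitrary choices and records them. Goal-directed answer set solving [9] carries a set of hypotheses that keeps its assumptions consistent. In both cases the value of an atom is relative to earlier choices. This leaves a natural question:

> Which occurrences of $u^*$ can be replaced by *true* or *false*, by looking only at the signs along the loop, so that every answer can still be tabled and reused unconditionally?

In this paper we characterize the replacement rules that are safe in this sense. Throughout, programs are finite and ground, and positive loops fail.

1. When loops are cut at the first repeated atom, a rule is safe exactly when it satisfies three algebraic conditions. It is then safe wherever loops are cut, and it computes a partial stable model (Theorem 3.3).
2. These rules have a least and a greatest member in the information order. The least gives the well-founded model. The greatest, the *race rule*, compares the numbers of positive steps on the two sides of an even loop (Theorem 3.4). This is the main result.
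3. The model of the race rule can be computed within the classical time bound for the well-founded model (Theorem 3.5).
4. The two ancestor relations of SLTNF-resolution admit strictly more safe rules. We characterize these too. They have no greatest member, and one of them is PSPACE-complete to evaluate (Theorems 4.1 and 4.2).

Section 2 defines evaluation with loop rules. Section 3 develops the race semantics, and Section 4 treats the SLTNF check. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries and Loop Cutting

A *program* $P$ is a finite set of ground clauses $A\leftarrow L_1,\dots,L_k$. It has $n$ atoms and $size(P)$ occurrences of atoms. We write *false*, *undefined* and *true* as $-1,0,1$, and identify the signs $+,-$ with $1,-1$. A literal is written $sB$, so that $+B$ is $B$ and $-B$ is $\neg B$.

An *interpretation* $I$ maps atoms to truth values. Put
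$$\Phi(I)(A)=\max_{C}\ \min_{sB\in C}\ s\,I(B),$$
where $C$ ranges over the clauses for $A$ and $sB$ over the body of $C$. For truth values, $\max\emptyset=-1$ and $\min\emptyset=1$. The fixpoints of $\Phi$ are the three-valued models of the completion of $P$.

For truth-valued functions $f$ and $g$, the *information order* $f\sqsubseteq g$ means that $f(x)\in\{0,g(x)\}$ for all $x$. Maximum, minimum and change of sign are monotone in this order.

For a set $X$ of atoms, delete the clauses containing some $\neg B$ with $B\in X$, and then delete all remaining negative literals. Let $\Gamma(X)$ be the least model of the result. An interpretation with true atoms $T$ and non-false atoms $U$ is a *partial stable model* if $T=\Gamma(U)$ and $U=\Gamma(T)$.

We use two standard facts [12, 17].

- Partial stable models are fixpoints of $\Phi$, and the well-founded model $WF(P)$ is the $\sqsubseteq$-least of them.
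- If every clause for an atom of $X$ has a body literal that is false in $WF(P)$ or is a positive atom of $X$, then all atoms of $X$ are false in $WF(P)$.

A *word* is a nonempty sequence of signs. Its product is $\varepsilon(w)$. It is *even* if $\varepsilon(w)=1$ and *odd* otherwise. A *branch* is a sequence $\beta=A_0s_1A_1\cdots s_kA_k$ in which $s_iA_i$ occurs in the body of a clause for $A_{i-1}$.

**Definition 2.1 (Loop checks).** A *loop check* selects some branches to be *cut*. For each of them it names an index $i<k$ with $A_i=A_k$, and $s_{i+1}\cdots s_k$ is called the *loop word*. Every infinite branch must have a prefix that is cut. Two checks are of particular interest.

- The *earliest check* cuts as soon as an atom repeats.
- The *SLTNF check* cuts as soon as $A_i=A_k$ for some $i<k$ such that either
  - $s_{i+1},\dots,s_k$ are all $+$, or
  - $s_k=-$ and $A_i$ is a *root*, meaning that $i=0$ or $s_i=-$.

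The earliest check corresponds to a single ancestor relation, as in SLT-resolution [16]. The SLTNF check consists of the two loop tests in [15, Definition 3.1].

**Definition 2.2 (Loop rules).** A *loop rule* is a map $\lambda$ from words to truth values with $\lambda(+^k)=-1$ for all $k\ge1$ and $\lambda(-)=0$. A *table* $\tau$ is a partial map from atoms to truth values. Given a rule, a check and a table, a branch $\beta$ ending in $A$ is evaluated by the first applicable case below.

1. If $\tau(A)$ is defined, then $ev(\beta)=\tau(A)$.
2. If $\beta$ is cut with loop word $w$, then $ev(\beta)=\lambda(w)$.
3. Otherwise $ev(\beta)=\max_C\min_{sB\in C}s\cdot ev(\beta sB)$, over the clauses $C$ for $A$.

The evaluation tree is finite by König's lemma. We write $M(A)$ for the value of the top goal $A$ with the empty table.

The convention $\lambda(-)=0$ concerns only clauses such as $p\leftarrow\neg p$, for which no other value yields a fixpoint of $\Phi$. The rule of SLTNF-resolution, denoted $\omega$, gives $0$ to every word containing $-$. Our tables hold final values only; we do not model the scheduling of answer iteration.

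**Definition 2.3 (Safety).** A rule is *safe* for a check if, for every program and every set $D$ of atoms, evaluation with the table $M|_D$ gives each top goal $A$ the value $M(A)$.

**Example 2.1.** Suppose all even negative loops succeed, and let $P=\{p\leftarrow\neg q,\ q\leftarrow\neg p\}$. Under either check above, $M(p)=M(q)=1$. Once $q$ is tabled, $p$ becomes false. This rule is not safe.

## 3 The Race Semantics

We first determine what safety requires of a rule.

**Definition 3.1.** Consider the following conditions on $\lambda$.

- **(C1)** $\lambda(w)=0$ if $w$ is odd.
- **(C2)** $\lambda(vw)=\varepsilon(v)\lambda(wv)$.
- **(C3)** If $v$ and $w$ are even, then $\min(\lambda(v),\lambda(w))\le\lambda(vw)\le\max(\lambda(v),\lambda(w))$.

The rule is *coherent* if these hold for all words $v,w$. It is *root-coherent* if they hold for all words $v,w$ that end in $-$.

**Lemma 3.1.** *Suppose that $\lambda$ is safe for the earliest check, or that under this check $M$ is a fixpoint of $\Phi$ for every program. Then $\lambda$ is coherent.*

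**Proof:** A *path with word* $s_1\cdots s_k$ from an atom $J$ to an atom $J'$ consists of fresh atoms $B_1,\dots,B_{k-1}$, with $B_k=J'$, and the clauses $B_i\leftarrow s_{i+1}B_{i+1}$ for $1\le i<k$. Its first literal $s_1B_1$ is placed in a clause for $J$.

We build programs from such paths and call their endpoints *junctions*. A branch starting at a junction is cut exactly at its first repeated junction.

*Conditions (C1) and (C2).* Take a path with word $v$ from $J$ to $J'$ and a path with word $w$ back. Then
$$M(J)=\varepsilon(vw)\lambda(vw),\qquad M(J')=\varepsilon(vw)\lambda(wv).$$
Tabling $J'$, or using the fixpoint property, gives $M(J)=\varepsilon(v)M(J')$. This is (C2). Applying it twice gives $\lambda(vw)=\varepsilon(vw)\lambda(vw)$. Together with $\lambda(-)=0$, this proves (C1).

*Condition (C3).* First suppose $v=v_1v_2$ and $w=w_1w_2$, with all four parts nonempty. Take junctions $H,J,J',O$ and, for each $X\in\{J,J'\}$, the paths
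$$X\xrightarrow{v_1}H,\qquad H\xrightarrow{v_2}X,\qquad X\xrightarrow{w_1}O,\qquad O\xrightarrow{w_2}X.$$
Put $\eta_J=\eta_{J'}=1$, $\eta_H=\varepsilon(v_1)$ and $\eta_O=\varepsilon(w_1)$. The *score* of a branch ending at a junction $X$ is its value multiplied by $\eta_X$.

At each junction we may give the two first literals separate clauses or put them into one clause. One option makes the score the maximum of the scores at the next junctions, and the other makes it the minimum. Choose the maximum at $H$ and the minimum elsewhere.

Let $m(X)=\eta_XM(X)$. Tabling $J$ and $J'$, or using the fixpoint property, gives
$$m(H)=\max(m(J),m(J')).$$

Start at $J$, and let the maximizer at $H$ return to the junction just visited. The possible sequences of junctions are
$$JHJ,\qquad JOJ,\qquad JOJ'O,\qquad JOJ'HJ'.$$
By (C2), their leaves have scores $\lambda(v),\lambda(w),\lambda(w),\lambda(v)$. Thus $m(J)\ge\min(\lambda(v),\lambda(w))$.

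Now start at $H$. Whichever of $J,J'$ is chosen, the minimizer can continue through $O$ and the other one back to $H$. That leaf has score $\varepsilon(v_1)\lambda(v_2wv_1)=\lambda(vw)$. Hence
$$\lambda(vw)\ge m(H)\ge m(J)\ge\min(\lambda(v),\lambda(w)).$$
Exchanging maximum and minimum at all junctions proves the other inequality.

The only even word that cannot be split is $+$. If $w=+$ and $v$ can be split, remove $O$ and join $J$ and $J'$ in both directions by paths with word $+$. The same argument applies, since $\lambda(++)=\lambda(+)$. The symmetric case follows from (C2), and the case $v=w=+$ is immediate. $\Box$

For the converse we use games. An *arena* is a finite directed graph in which every vertex has an outgoing edge and belongs to one of two players. Every closed walk has a winner, subject to two requirements:

- Rotating a closed walk does not change its winner.
- If two closed walks at the same vertex have the same winner, so does their concatenation.

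A player *holds* a set $W$ if he can select one outgoing edge at each of his vertices in $W$ so that the following is true. Every walk from $W$ that obeys the selection stays in $W$, and every such closed walk is won by him.

The next lemma is a form of a known positional determinacy result [1]. We include a proof, by the edge-splitting method of Gimbert and Zielonka [6], because our winners are defined only on the closed walks of one graph.

**Lemma 3.2.** *Sets held by different players are disjoint. The vertices of an arena can be partitioned into two sets, one held by each player.*

**Proof:** From a vertex held by both players, following both selections leads to a closed walk won by both. This proves disjointness. We obtain the partition by induction on the number of edges.

Suppose some player, say player 0, holds a nonempty set. Take a maximal such set $W$, with complement $R$. By maximality, his vertices in $R$ have no edge into $W$, and each vertex of player 1 in $R$ has an edge into $R$. So $R$ is a smaller arena. If player 0 held a nonempty set in it, he would hold the union of that set with $W$ in the original arena. By induction, player 1 therefore holds all of $R$. He also holds it in the original arena, since player 0 cannot leave $R$.

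It remains to exclude a nonempty arena in which nobody holds a nonempty set. If every vertex has only one outgoing edge, any cycle is held by its winner. So some vertex $x$, belonging to player 0 say, has several. Split them into two nonempty parts, obtaining smaller arenas $G_1$ and $G_2$. A set held by player 0 in $G_j$ is held by him in the original arena. By induction, player 1 therefore holds all vertices of $G_j$, with some selection $\sigma_j$.

Let player 1 begin with $\sigma_1$, and switch to $\sigma_j$ whenever $x$ is left by an edge of $G_j$. He wins the period of every ultimately periodic walk that obeys this strategy. Indeed, a period that avoids $x$ obeys one $\sigma_j$. Any other period splits at $x$ into closed walks, each lying in some $G_j$ and obeying $\sigma_j$.

If player 1 has no vertex with several outgoing edges, it follows that he wins every closed walk and holds the whole arena. Otherwise the symmetric argument gives player 0 such a strategy too. Both strategies have finite memory, so playing them against each other gives an ultimately periodic walk whose period is won by both. Each case is a contradiction. $\Box$

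**Theorem 3.3.** *For a loop rule $\lambda$, the following are equivalent.*

1. *$\lambda$ is safe for the earliest check.*
2. *$\lambda$ is safe for every loop check.*
3. *Under the earliest check, $M$ is a fixpoint of $\Phi$ for every program.*
4. *$\lambda$ is coherent.*

*When these hold, $M$ is the same for all checks and is a partial stable model of $P$. We denote it by $M_\lambda(P)$.*

**Proof:** Statement 2 implies 1, and each of 1 and 3 implies 4 by Lemma 3.1. Assume that $\lambda$ is coherent.

*The arena.* The arena $G(P)$ has vertices $(A,\eta)$ and $(C,\eta)$ for all atoms $A$, clauses $C$ and signs $\eta$. We call $\eta$ the *polarity*. The edges are

- $(A,\eta)\to(C,\eta)$ when $C$ has head $A$, and
- $(C,\eta)\to(B,s\eta)$ when $sB$ is in the body of $C$.

*Prover* owns the vertices $(A,+)$ and $(C,-)$, and *Refuter* owns the others. A vertex with no outgoing edge is a *dead end*. It receives a self-loop, and its owner loses all closed walks on that loop.

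Any other closed walk, read from an atom vertex $(A,\eta)$, spells an even word $w$. Its *value* is $\eta\lambda(w)$, and Prover wins it exactly when this value is $1$. By (C2), the value does not depend on the atom vertex chosen. Closed walks that share a clause vertex also share its unique predecessor, so (C3) gives the requirement on concatenations.

Let Prover hold $W$ and Refuter hold its complement $R$, as in Lemma 3.2. A vertex of Prover lies in $W$ exactly when some successor does, and a vertex of Refuter exactly when all successors do. Here the added self-loops are ignored.

Reversing all polarities exchanges the owners and negates the values of closed walks. Refuter therefore holds the mirror image of $W$, so $W$ never contains both $(A,+)$ and $(A,-)$. We can thus define an interpretation $I$ by
$$\eta I(A)=1\iff(A,\eta)\in W.$$
The description of $W$ by successors says that $\Phi(I)=I$.

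*Evaluation returns $I$.* Fix any check and any table of the form $I|_D$. A walk from an atom vertex to an atom vertex $(B,\eta)$ traces a branch $\beta$. For branches in the evaluation tree we claim:

- (a) If the walk starts in $W$ and obeys Prover's selection, then $\eta\cdot ev(\beta)=1$.
- (b) If it starts in $R$ and obeys Refuter's selection, then $\eta\cdot ev(\beta)\le0$.

We use induction from the leaves. At a tabled leaf, both claims follow from the definition of $I$.

At a cut leaf with an even loop word, the loop is a closed walk obeying the selection. It is won by the selecting player, which is the claim. An odd loop visits both $(B,+)$ and $(B,-)$. This is impossible in (a), and in (b) the leaf has value $0$ by (C1).

At an expanded node, the value multiplied by the polarity is computed by taking maxima at Prover's vertices and minima at Refuter's. The induction hypothesis covers the selected successor of the selecting player and all successors of his opponent. His own dead ends do not lie in the set he holds. This proves (a) and (b).

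Applying the claims to the empty walks at $(A,+)$ and $(A,-)$ gives $ev(A)=I(A)$. Hence $M=I$ for every check, and statements 2 and 3 hold.

*$I$ is partial stable.* Let $T$ and $U$ be its true and non-false atoms. From $\Phi(I)=I$ we get $\Gamma(U)\subseteq T$ and $\Gamma(T)\subseteq U$.

For $A\in T$, the clause selected by Prover at $(A,+)$ has its positive atoms in $T$ and its negated atoms outside $U$. These clauses have no positive cycle, since such a cycle would have value $-1$. So $T\subseteq\Gamma(U)$.

For $A\in U$, the clause selected by Refuter at $(A,-)$ has its positive atoms in $U$ and its negated atoms outside $T$. A positive cycle among these clauses would have value $1$, so there is none. Hence $U\subseteq\Gamma(T)$. $\Box$

We now ask how much a coherent rule can decide. The negations of an even loop divide its positive steps into two sides. Let $a(w)$ count the signs $+$ in $w$ that are preceded by an even number of signs $-$, and let $b(w)$ count the other signs $+$. Thus $a(w)$ counts the steps on the side of the repeated atom.

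**Definition 3.2 (The race rule).** Put
$$\rho(w)=\begin{cases}\operatorname{sgn}\big(b(w)-a(w)\big)&\text{if $w$ is even,}\\0&\text{if $w$ is odd.}\end{cases}$$

In terms of SLTNF-trees, a negative loop crosses several trees and leaves them at depths $k_1,\dots,k_r$, where depth counts ancestor subgoals other than the root. For even $r$, the repeated atom is assumed true if $k_1-k_2+\cdots-k_r$ is negative, and false if it is positive.

**Example 3.1.** Consider
$$P_1:\qquad p\leftarrow\neg q.\qquad q\leftarrow r.\qquad r\leftarrow\neg p.$$
All three atoms are undefined in $WF(P_1)$. The loop from $p$ has word $-+-$, with $a=0$ and $b=1$. The race rule makes $p$ true and $q,r$ false.

The race rule belongs to a family. For real $\alpha\ge1$ and even $w$, let $\rho_\alpha(w)$ be $1$ if $b>\alpha a$, be $-1$ if $a>\alpha b$, and be $0$ otherwise. Odd words get $0$. Then $\rho=\rho_1$.

Every $\rho_\alpha$ is coherent. Moving a prefix of an even word to its end preserves $a$ and $b$ if the prefix is even, and exchanges them if it is odd. This gives (C2). The counts add under concatenation of even words, and addition preserves each of the two defining inequalities as well as its negation. This gives (C3).

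Programs consisting of one cycle distinguish different values of $\alpha$, so safe rules define uncountably many semantics. The next theorem shows that no two coherent rules ever contradict each other.

**Theorem 3.4.** *The rules $\omega$ and $\rho$ are safe for every loop check. Every rule $\lambda$ that is safe for the earliest check satisfies $\omega\sqsubseteq\lambda\sqsubseteq\rho$. For every such rule and every finite ground program $P$,*
$$WF(P)=M_\omega(P)\ \sqsubseteq\ M_\lambda(P)\ \sqsubseteq\ M_\rho(P).$$

**Proof:** We have seen that $\rho$ is coherent, and coherence of $\omega$ is immediate. By Theorem 3.3, both are safe for every check and $\lambda$ is coherent. The relation $\omega\sqsubseteq\lambda$ holds by definition.

We prove $\lambda(w)\in\{0,\rho(w)\}$ by induction on the number $r$ of signs $-$ in $w$. For $r=0$ both rules give $-1$, and for odd $r$ both give $0$.

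Let $r\ge2$ be even. By (C2), a rotation multiplies $\lambda(w)$ and $\rho(w)$ by the same sign, so we may rotate freely. Write
$$w=(+^{k_1}-)(+^{k_2}-)\cdots(+^{k_r}-),$$
choosing the rotation so that $k_2$ is a smallest exponent. Move the first $k_1-k_2$ signs to the end. The word becomes $zzv$, where $z=+^{k_2}-$ is odd, and $v$ is either empty or an even word with $r-2$ signs $-$.

Condition (C2) gives $\lambda(zz)=-\lambda(zz)$, so $\lambda(zz)=0$. This settles the case of empty $v$. Otherwise (C3) and the induction hypothesis give
$$\lambda(zzv)\in\{0,\lambda(v)\}\subseteq\{0,\rho(v)\}.$$
The factor $zz$ contributes $k_2$ to each of $a$ and $b$, so $\rho(v)=\rho(zzv)$. Hence $\lambda\sqsubseteq\rho$.

The inequalities between the models follow because evaluation is $\sqsubseteq$-monotone in the values of the leaves.

It remains to verify the familiar equality $M_\omega(P)=WF(P)$. Since $M_\omega(P)$ is partial stable, $WF(P)\sqsubseteq M_\omega(P)$. For the converse, join two atom vertices of $W$ when a two-edge walk obeying Prover's selection leads from the first to the second. Under $\omega$, every cycle of this graph has polarity $-$ and uses only positive literals. We show $\eta\,WF(P)(A)=1$ for $(A,\eta)\in W$ by induction over the strongly connected components, taking successors first.

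A vertex $(A,+)$ lies on no cycle. The body of its selected clause is true in $WF(P)$ by induction, so $A$ is true. Every other component has the form $X\times\{-\}$. In each clause for an atom of $X$, the selected literal is a positive atom of $X$ or is false in $WF(P)$ by induction. So all atoms of $X$ are false. $\Box$

We call $M_\rho(P)$ the *race model*. It selects one partial stable model, and its conclusions need not hold in all stable models: $P_1$ also has the stable model $\{q,r\}$. It is also sensitive to derivation length. Unfolding $r$ in the clause for $q$ makes the loop a tie and leaves $p$ undefined.

Although evaluation trees can be exponentially large, the race model needs only two counters per atom. Let $x(A)$ and $y(A)$ range over $\{0,\dots,n,\infty\}$, where $n+1$ is read as $\infty$ and $\infty\pm1=\infty$. Consider the equations
$$x(A)=\min_C\max_{L\in C}\hat x(L),\qquad y(A)=\max_C\min_{L\in C}\hat y(L),$$
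where $C$ ranges over the clauses for $A$ and
$$\hat x(B)=x(B)+1,\qquad \hat x(\neg B)=y(B),$$
$$\hat y(B)=\max(y(B)-1,0),\qquad \hat y(\neg B)=x(B).$$
In these equations, $\max\emptyset=0$ and $\min\emptyset=\infty$. They are monotone and so have a least solution.

**Theorem 3.5.** *Let $P$ be a finite ground program with $n$ atoms, and let $x,y$ be the least solution. In the race model, $A$ is false exactly when $x(A)=\infty$, and true exactly when $y(A)=\infty$. The race model can be computed in time $O(n\cdot size(P))$.*

**Proof:** In $G(P)$, give weight $\eta$ to each edge $(C,\eta)\to(B,\eta)$ of a positive literal, and weight $0$ to all other edges. A closed walk at $(A,\eta)$ with word $w$ has weight $\eta(a(w)-b(w))$. Under $\rho$, Refuter wins it exactly when its weight is nonnegative.

Put $z(A,-)=x(A)$ and $z(A,+)=y(A)$, and extend $z$ to clause vertices by the inner maxima and minima. The equations then say that $z(v)$ is the minimum, at Refuter's vertices, or the maximum, at Prover's, of
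$$\max\big(z(v')-\mathrm{weight}(v,v'),\,0\big)$$
over the edges $v\to v'$, excluding the added self-loops. We show that $z$ is finite exactly on $R$.

Where $z$ is finite, let Refuter select an edge attaining the minimum. A walk obeying this selection stays where $z$ is finite and meets no dead end of Refuter. Each of its edges has weight at least $z(v')-z(v)$, so its closed subwalks have nonnegative weight. Thus Refuter holds the set where $z$ is finite, and that set lies in $R$.

Conversely, fix Refuter's selection on $R$. For $v\in R$, let $z'(v)$ be the largest negated weight of a walk from $v$ obeying it, the empty walk included. Closed walks have nonnegative weight, so a simple path attains this maximum. Each edge of weight $-1$ enters one of the $n$ vertices $(B,-)$, so $z'(v)\le n$.

Put $z'=\infty$ on $W$. Every edge from $R$ allowed by the selection satisfies
$$z'(v)\ge\max(z'(v')-\mathrm{weight}(v,v'),0).$$
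Thus $z'$ is a pre-fixpoint of the equations, and $z\le z'$. This proves the first assertion.

To compute $z$, use the worklist method for energy games of Brim et al. [2]. Start from zero, and raise a variable whenever its right-hand side exceeds it. At each minimum, keep a count of the arguments that do not exceed the current value, and recompute the minimum only when this count is zero. A rise at a vertex then costs time proportional to its degree. Each variable rises at most $n+1$ times, and there are $O(size(P))$ edges. $\Box$

**Example 3.2 (Cont. of Example 3.1).** For $P_1$ the equations give
$$y(p)=x(q)=x(r)+1=y(p)+1.$$
Hence $y(p)=x(q)=x(r)=\infty$, while the other three counters stay at $0$. So $p$ is true and $q,r$ are false.

## 4 Loop Rules for the SLTNF Check

By Theorem 3.3, the race rule can be used with the SLTNF check and gives the same model. That check, however, never closes a negative loop at an atom entered positively. It therefore places fewer demands on a rule.

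**Theorem 4.1.** *A loop rule is safe for the SLTNF check if and only if it is root-coherent. In that case $M$, computed with this check, is a partial stable model of every finite ground program.*

**Proof:** *Necessity.* Consider the programs of Lemma 3.1 in which every path word ends in $-$. On a branch starting at a junction, every junction is then a root. So the SLTNF check also cuts at the first repeated junction. An even word ending in $-$ splits into two words ending in $-$. The proof of Lemma 3.1 therefore gives (C2) and (C3) for words ending in $-$. It also gives (C1) for those with at least three signs $-$.

For the remaining words $z=+^k-$, take a path with word $z$ from $A$ to itself, and add the clause $A'\leftarrow A$. From $A$, the branch is cut after one turn, so $M(A)=-\lambda(z)$. From $A'$, the first occurrence of $A$ is not a root. The branch is cut after two turns, again with loop word $z$, so $M(A')=\lambda(z)$. Tabling $A$ gives $M(A')=M(A)$, and hence $\lambda(z)=0$.

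*Sufficiency.* Unfold $G(P)$ as follows. For each $(A,\eta)$, form the finite tree of walks from that vertex which use no negative literal and repeat no atom. The edge of a negative literal leads to the root of the appropriate tree. The edge of a positive literal that would repeat an atom leads to $(\bot,\eta)$, where $\bot$ is a new atom without clauses. Owners and dead ends are treated as before.

Apart from the loops at dead ends, every closed walk passes through a root. Read from there, its word ends in $-$, and we define its value as before. Two such walks through a common vertex share the tree path leading to that vertex. Root-coherence therefore makes this graph an arena.

Take its partition $W,R$. The mirror argument again applies, so we can define $I$ by letting $\eta I(A)=1$ exactly when the root $(A,\eta)$ lies in $W$. Let $T$ and $U$ be the true and non-false atoms of $I$.

Consider a tree vertex for an atom $B$ with polarity $\eta$. Let $S$ be the set of earlier atoms on its tree path, and denote the vertex by $(B,S,\eta)$. Define $\Gamma_S$ like $\Gamma$, after deleting all clauses for atoms of $S$. Then
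$$(B,S,+)\in W\iff B\in\Gamma_S(U),\qquad (B,S,-)\in R\iff B\in\Gamma_S(T).\tag{1}$$

To see this, note that an atom $B\notin S$ lies in $\Gamma_S(X)$ exactly when it has a clause whose negated atoms are outside $X$ and whose positive atoms are in $\Gamma_{S\cup\{B\}}(X)$. The two memberships on the left of (1) obey the same recursion, with $X=U$ and $X=T$ respectively. So (1) follows by induction from the leaves of the tree. Taking $S=\emptyset$ gives $T=\Gamma(U)$ and $U=\Gamma(T)$. Thus $I$ is partial stable.

Tabled atoms may occur inside a tree, so we must relate inner vertices to $I$. We claim that every vertex $(B,S,\eta)$ reached from a root in $W$ under Prover's selection has $\eta I(B)=1$. Likewise, every such vertex reached from a root in $R$ under Refuter's selection has $\eta I(B)\le0$.

Observe that $\Gamma_S(X)\subseteq\Gamma(X)$, with equality if $S\cap\Gamma(X)=\emptyset$. We use (1) and induction along the walk.

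- For Prover and $\eta=+$, we have $B\in\Gamma_S(U)\subseteq T$.
- For Prover and $\eta=-$, the atoms of $S$ are false. So $\Gamma_S(T)=U$, and $B\notin U$.
- For Refuter and $\eta=-$, we have $B\in\Gamma_S(T)\subseteq U$.
- For Refuter and $\eta=+$, no atom of $S$ is true. So $\Gamma_S(U)=T$, and $B\notin T$.

Now repeat the induction for (a) and (b) in Theorem 3.3, using walks from roots and a table $I|_D$. The claim just proved handles tabled leaves. A positive loop leaf has value $-1$ and corresponds to $(\bot,\eta)$, which lies in $W$ exactly when $\eta=-$. A negative loop runs between two roots for the same atom and is handled as before, as are expanded nodes. Evaluation therefore returns $I$ for every $D$. $\Box$

For any function $g:\mathbb N\to\mathbb R$, define
$$\lambda_g\big((+^{k_1}-)\cdots(+^{k_r}-)\big)=\operatorname{sgn}\sum_{i=1}^r(-1)^ig(k_i)\qquad(r\text{ even}),$$
and give $0$ to all other words containing $-$. Rotation by one block negates the sum, and the sums add under concatenation. So $\lambda_g$ is root-coherent.

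Under the SLTNF check, $g(k)=k$ gives the race model. We call the rule with $g(k)=-k$ the *reversed rule*. It lets the side with more positive steps win.

**Theorem 4.2.** *Under the SLTNF check:*

1. *The race rule and the reversed rule are both safe, and no loop rule yields models extending both of theirs on all programs.*
2. *Deciding whether an atom of a finite ground program is true under the reversed rule is PSPACE-complete.*

**Proof:** Safety follows from Theorem 4.1. In $P_1$, the race rule makes $p$ true and the reversed rule makes it false. This proves the first statement.

An uncut branch has at most $n$ roots and at most $n$ atoms in each tree. Depth-first evaluation therefore takes polynomial space.

For hardness we adapt the reduction to generalized geography [14]. Let $Q_1X_1\cdots Q_mX_m\,\varphi$ be a quantified Boolean formula, where $\varphi$ is a conjunction of $h$ disjunctions of literals. Introduce an atom $f_\ell$ for each literal $\ell$. Visiting $f_\ell$ will mean that $\ell$ is made false. The program has the following clauses.

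- If $Q_i=\exists$, the two clauses $v_{i-1}\leftarrow f_{X_i}$ and $v_{i-1}\leftarrow f_{\overline X_i}$.
- If $Q_i=\forall$, the clause $v_{i-1}\leftarrow f_{X_i},f_{\overline X_i}$.
- For $\ell\in\{X_i,\overline X_i\}$, the clause $f_\ell\leftarrow v_i$ and the *exit clause* $f_\ell\leftarrow\neg q_0$.
- The clause $v_m\leftarrow c_1,\dots,c_h$, and $c_j\leftarrow f_\ell$ for each literal $\ell$ of the $j$-th disjunction.
- The clauses $q_{i-1}\leftarrow q_i$ for $1\le i\le2m$, and $q_{2m}\leftarrow\neg v_0$.

Evaluate $v_0$. An exit taken after $k$ positive steps closes a loop with word $(+^k-)(+^{2m}-)$. The body of the exit clause then has value $\operatorname{sgn}(k-2m)$.

Before $v_m$ is reached, the atoms $f_\ell$ occur at depths below $2m$, so their exits are false. Each branch to $v_m$ visits exactly one of $f_{X_i},f_{\overline X_i}$ for every $i$, and so defines an assignment.

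Below $c_j$, the atom $f_\ell$ occurs at depth $2m+2$. If it has been visited, it closes a positive loop and is false. Otherwise its exit makes it true. Thus $v_m$ is true if the assignment satisfies $\varphi$, and false otherwise. The clauses for $v_0,\dots,v_{m-1}$ implement the quantifiers, so $v_0$ is true exactly when the formula is. $\Box$

The two ancestor relations were introduced in [15] to make loop detection cheaper. Theorems 4.1 and 4.2 show that they also change which semantics can be tabled.

## 5 Related Work

Earlier work falls into three groups: procedures for logic programs, games that end at a cycle, and justification theory.

Global SLS-resolution [13], SLT-resolution [16] and SLTNF-resolution [15] are all aimed at the well-founded model, the lower end of the interval in Theorem 3.4. The classical bound for computing that model is $O(n\cdot size(P))$, and faster methods are known for restricted classes [8]. Theorem 3.5 attains the classical bound at the upper end. Tie-breaking [11] and goal-directed answer set solving [9] also decide even loops, but they rely on recorded choices. The race model is determined by the program alone and is invariant under renaming atoms and reordering clauses.

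Our proofs do not use the correctness theorem of [15], which needs a correction for non-ground programs. Consider
$$g\leftarrow\neg q.\qquad q\leftarrow p(Y),d(Y).\qquad p(Y)\leftarrow p(X),e(X,Y).$$
$$p(a)\leftarrow\neg s.\qquad s\leftarrow\neg s.\qquad e(a,b).\qquad d(b).$$
The atoms $p(a),p(b),q,g$ are undefined in the well-founded model. With leftmost selection, the SLTNF-tree for $q$ has one loop leaf, and one failure leaf with goal $d(a),u^*$. No true answer for $p(Y)$ is found. Case 3(d)iii of [15, Definition 3.1] then lets $\neg q$, and hence $g$, succeed. The cause is that the undefined answer $p(a)$ never reaches the looping subgoal $p(X)$.

Games that end at their first cycle go back to Ehrenfeucht and Mycielski [4]. The closest technical predecessor of this paper is the work of Aminof and Rubin [1]. They show that memoryless determinacy follows when a cycle property is closed under rotation, and both it and its complement are closed under concatenation. Their journal version also characterizes the properties for which all such games are memoryless determined. Coherence is a signed, three-valued version of their closure conditions, and Theorem 3.3 is the corresponding characterization for tabling. Negation adds a symmetry that exchanges the players and forces the square of an odd word to be undefined. This symmetry produces the greatest rule of Theorem 3.4. Once that rule is identified, Theorem 3.5 is an application of energy games [2].

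Game readings of well-founded negation are known [5]. Justification theory [3] obtains semantics by evaluating infinite branches. Marynissen, Bogaerts and Denecker [10] connect it to games and give sufficient conditions for consistency on finite systems; our arena $G(P)$ is of the same kind as theirs. We evaluate finite loops, obtain conditions that are also necessary, and find the extreme solutions. Kozachinskiy [7] constructs positional winning conditions from totally ordered groups, which shows how varied such conditions can be in general. To our knowledge, the race semantics, its optimality and the results on the SLTNF check are new.

## 6 Conclusions and Further Work

For finite ground programs, tabling does not force every negative loop to be undefined. If a rule sees only the signs of a loop and is to be safe wherever loops are cut, the limit is exact: odd loops and ties must stay undefined, and every other loop can be decided in only one direction. The race rule decides all of these at once, within the classical time bound for the well-founded model. Requiring safety only for the SLTNF check admits further rules, which may contradict one another and may be PSPACE-complete to evaluate.

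We have not treated non-ground programs with variant tabling, or rules that inspect the atoms of a loop. It also remains open to describe explicitly the loops that every root-coherent rule leaves undefined.

## References

[1] B. Aminof and S. Rubin. First-cycle games. *Information and Computation* 254, 2017. Preliminary version: EPTCS 146, 2014, arXiv:1404.0843.

[2] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design* 38, 2011.

[3] M. Denecker, G. Brewka and H. Strass. A formal theory of justifications. *LPNMR*, 2015.

[4] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.

[5] Ch. Galanaki, P. Rondogiannis and W. W. Wadge. An infinite-game semantics for well-founded negation in logic programming. *Annals of Pure and Applied Logic* 151, 2008.

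[6] H. Gimbert and W. Zielonka. Games where you can play optimally without any memory. *CONCUR*, 2005.

[7] A. Kozachinskiy. Energy games over totally ordered groups. *CSL*, 2024.

[8] Z. Lonc and M. Truszczyński. On the problem of computing the well-founded semantics. *Theory and Practice of Logic Programming* 1, 2001.

[9] K. Marple, E. Salazar and G. Gupta. Computing stable models of normal logic programs without grounding. arXiv:1709.00501, 2017.

[10] S. Marynissen, B. Bogaerts and M. Denecker. Exploiting game theory for analysing justifications. *Theory and Practice of Logic Programming* 20, 2020.

[11] C. H. Papadimitriou and M. Yannakakis. Tie-breaking semantics and structural totality. *Journal of Computer and System Sciences* 54, 1997.

[12] T. Przymusinski. The well-founded semantics coincides with the three-valued stable semantics. *Fundamenta Informaticae* 13, 1990.

[13] K. A. Ross. A procedural semantics for well-founded negation in logic programs. *Journal of Logic Programming* 13, 1992.

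[14] T. J. Schaefer. On the complexity of some two-person perfect-information games. *Journal of Computer and System Sciences* 16, 1978.

[15] Y.-D. Shen, J.-H. You and L.-Y. Yuan. Enhancing Global SLS-resolution with loop cutting and tabling mechanisms. arXiv:cs/0507035, 2005.

[16] Y.-D. Shen, L.-Y. Yuan and J.-H. You. SLT-resolution for the well-founded semantics. *Journal of Automated Reasoning* 28, 2002.

[17] A. Van Gelder, K. A. Ross and J. S. Schlipf. The well-founded semantics for general logic programs. *Journal of the ACM* 38, 1991.
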